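\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\osc}{\operatorname{osc}}
\begin{document}
\title{Sharp rates of interlaced mixing under lower bounds on a copula density, and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Longla proved that a copula whose density dominates $\varepsilon_1(x)+\varepsilon_2(y)$ generates exponentially $\rho$-mixing Markov chains. We show that these chains satisfy the stronger interlaced ($\rho^*$) mixing condition, with $\rho_n^*\le4\kappa^n$ for an explicit $\kappa<1$. Neither $\kappa$ nor the factor $4$ can be lowered. The same method gives $\rho_n^*\le10(\phi_n\tilde\phi_n)^{1/2}$ for every Markov chain, where $\tilde\phi_n$ is the time-reversed $\phi$-mixing coefficient. Thus $\phi$-mixing Markov chains are $\rho^*$-mixing, which answers a question of Bradley. We then consider general bounded minorants of the density, and characterize those that force $\rho$-mixing, $\rho^*$-mixing or $\phi$-mixing.
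\end{abstract}

\section{Introduction}

The starting point of this paper is Theorem 2 of Longla (2013) \cite{L13}. Suppose that the absolutely continuous part of a copula has a density $c$ with
\begin{equation}\label{add}
c(x,y)\ge\varepsilon_1(x)+\varepsilon_2(y),\qquad a=\int_0^1\varepsilon_1,\quad b=\int_0^1\varepsilon_2,\quad a+b>0,
\end{equation}
where $\varepsilon_1,\varepsilon_2\ge0$. That theorem gives $\rho_1\le1-(a+b)/2$ for the Markov chain generated by the copula, and hence exponential $\rho$-mixing.

Two questions arise. How much mixing does (\ref{add}) really give? Which other lower bounds on $c$ can replace it? We answer the first in Theorem \ref{main}, where $\rho$-mixing is strengthened to $\rho^*$-mixing with the optimal rate. We answer the second in Theorem \ref{class}, by necessary and sufficient conditions.

\subsection{Definitions}

\subsubsection{Copulas and their minorants}

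Let $I=[0,1]$, and write $|A|$ for Lebesgue measure. We identify a copula with a probability measure on $I^2$ with uniform marginals, and $c$ always denotes the density of its absolutely continuous part. Inequalities between functions on $I$ or $I^2$ hold almost everywhere, and their infima and suprema are essential ones.

For a bounded Borel function $h\ge0$ on $I^2$, let $\mathcal C(h)$ be the set of copulas with $c\ge h$, and put
\[
r(x)=\int_I h(x,y)\,dy,\quad s(y)=\int_I h(x,y)\,dx,\quad r_0=\inf r,\quad s_0=\inf s.
\]
If $\mathcal C(h)$ is not empty, then $r,s\le1$, and we set
\[
\kappa=\sqrt{(1-r_0)(1-s_0)}.
\]
We call $h$ a \emph{minorant} if $r<1$ and $s<1$ almost everywhere. We call $h$ \emph{decomposable} if it vanishes outside $\bigcup_iA_i\times A_{\sigma(i)}$, where $A_1,\dots,A_d$ is a partition of $I$ with $d\ge2$, $\sigma$ is a permutation, and $|A_{\sigma(i)}|=|A_i|>0$. Positive functions are indecomposable, and so is the right side of (\ref{add}).

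\subsubsection{Copula-based Markov chains}

A copula $C$ generates the stationary Markov chain $(X_k)_{k\in\mathbb Z}$ in which $(X_0,X_1)$ has law $C$. Its transition kernel is denoted by $P$. The transposed copula generates the reversed chain. Other marginal distributions are obtained by a quantile transformation, which cannot increase the coefficients $\rho,\rho^*,\phi,\beta$ below.

\subsubsection{Dependence coefficients}

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $\operatorname{corr}(f,g)$ over $f\in L^2(\mathcal A)$ and $g\in L^2(\mathcal B)$, and let
\begin{align*}
\phi(\mathcal A,\mathcal B)&=\sup\{|\PP(B|A)-\PP(B)|:A\in\mathcal A,\ B\in\mathcal B,\ \PP(A)>0\},\\
\beta(\mathcal A,\mathcal B)&=\E\sup_{B\in\mathcal B}|\PP(B|\mathcal A)-\PP(B)|.
\end{align*}
For a sequence $(X_k)$, not necessarily stationary, we obtain $\rho_n,\phi_n,\beta_n$ by taking $\mathcal A=\sigma(X_i,i\le k)$, $\mathcal B=\sigma(X_i,i\ge k+n)$ and the supremum over $k$. Exchanging $\mathcal A$ and $\mathcal B$ in $\phi_n$ gives $\tilde\phi_n$. The interlaced coefficient is
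\[
\rho_n^*=\sup\{\rho(\sigma(X_i,i\in S),\sigma(X_i,i\in S')):\operatorname{dist}(S,S')\ge n\}.
\]
Here each of $S,S'$ may have elements between those of the other. A sequence is mixing in one of these senses if the coefficient tends to $0$. A stationary chain is geometrically ergodic if $\beta_n\to0$ exponentially fast.

We use the following standard facts; see Bradley (2005, 2007) \cite{B05,B07}. For a Markov chain, the past and the future can be replaced by $\sigma(X_k)$ and $\sigma(X_{k+n})$. For random vectors $U,V$, the number $\phi(\sigma(U),\sigma(V))$ is the essential supremum of $\sup_B|\PP(V\in B|U)-\PP(V\in B)|$. For a Markov triple $(U,Y,V)$ we have $\rho(U,V)\le\rho(U,Y)\rho(Y,V)$. Finally,
\[
\beta_n\le\min(\phi_n,\tilde\phi_n),\qquad \rho_n\le\rho_n^*,\qquad \rho_n\le2\sqrt{\phi_n\tilde\phi_n},
\]
the last inequality being due to Peligrad (1983) \cite{P83}.

For densities bounded away from zero, Beare (2010) \cite{Beare} proved $\rho$-mixing and Longla and Peligrad (2012) \cite{LP} proved $\phi$-mixing. Longla (2015) \cite{L15} improved this to lower $\psi$-mixing, which means that $\inf\PP(A\cap B)/(\PP(A)\PP(B))$, taken over past and future events, tends to $1$. Lower $\psi$-mixing Markov chains are $\rho^*$-mixing by Bradley (1997) \cite{B97}.

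Condition (\ref{add}) was taken up again by Longla (2014) \cite{L14}, with the same bound on $\rho_1$, and by Longla, Mous-Abou and Ngongo \cite{LMN}, who obtain lower $\psi$-mixing under further restrictions. We shall see that (\ref{add}) alone does not even imply $\phi$-mixing, so Bradley's theorem does not apply to it. Bradley \cite[Question 5]{B05} asked whether every $\phi$-mixing Markov chain is $\rho^*$-mixing, and we have found no answer in the literature. He showed that $\rho$-mixing is not enough \cite{B01,B15}.

In Section 2 we bound $\rho_n^*$ for general Markov chains and apply the bound to (\ref{add}). Section 3 contains an extremal construction, the classification of minorants, and applications.

\section{Sufficient conditions for $\rho^*$-mixing}

\subsection{A new bound on $\rho_n^*$}

In this section $\osc f$ is the diameter of the range of $f$. The following lemma is a form of the known comparison between $L^2$ contraction and Dobrushin's coefficient; see Cohen et al. (1993) \cite{Cohen}.

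\begin{lemma}\label{osc}
Let $U,V$ be random vectors, and define $\Gamma f(U)=\E[\E[f(U)|V]|U]$. Suppose that for each bounded Borel $f$, some version of $\Gamma f$ satisfies $\osc\Gamma f\le t\osc f$. Then $\rho(U,V)\le\sqrt t$.
\end{lemma}

\begin{proof}
Let $f$ be bounded and centered, with $\|f\|_2=1$. The operator $\Gamma$ is self-adjoint and nonnegative, and $\Gamma^kf$ is centered. Jensen's inequality for the spectral measure gives
\[
\|\E[f(U)|V]\|_2^{2k}=\langle\Gamma f,f\rangle^k\le\langle\Gamma^kf,f\rangle\le t^k\osc f.
\]
Take $k$th roots, let $k\to\infty$, and use the density of bounded functions.
\end{proof}

\begin{theorem}\label{ineq}
Let $(X_k)$ be a real-valued Markov chain, not necessarily stationary, and let $n\ge1$.
\begin{enumerate}
\item We have $\rho_n^*\le10\sqrt{\phi_n\tilde\phi_n}$.
\item Let $\delta,\tilde\delta\in[0,1]$. Suppose that for each $k$ there are probability measures $\nu_k,\tilde\nu_k$ such that, almost surely,
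\[
\PP(X_{k+n}\in\cdot\,|X_k)\ge(1-\delta)\nu_k,\qquad \PP(X_{k-n}\in\cdot\,|X_k)\ge(1-\tilde\delta)\tilde\nu_k.
\]
Then $\rho_n^*\le4\sqrt{\delta\tilde\delta}$.
\end{enumerate}
\end{theorem}

The proof uses a decomposition of Hoeffding type indexed by intervals. A related decomposition, for windows of consecutive states, appears in Alhakim (2026) \cite{A}. Martingale decompositions were used to bound maximal correlations by Peyre (2010) \cite{Peyre}. The point here is that a component interacts with at most four others, and that both ends of an interval contribute a small factor.

\begin{proof}
In case 1, put $\delta=2\phi_n$, $\tilde\delta=2\tilde\phi_n$, $\lambda=5$ and $\gamma=\sqrt5$. In case 2, put $\lambda=4$ and $\gamma=1$. Let $\theta=\sqrt{\delta\tilde\delta}$. We must prove $\rho_n^*\le\lambda\theta$, so we may assume $\theta<1/\lambda$.

\medskip\noindent\emph{Step 1: reduction to a chain of blocks.}
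By approximation it suffices to consider finite sets $S,S'$ at distance at least $n$. List $S\cup S'$ in increasing order, and cut it into maximal runs of elements from the same set. Let $Y_j$ be the vector of the $X_k$ in the $j$th run. Then $Y_1,\dots,Y_N$ is a Markov chain. We must bound the maximal correlation between its odd and its even terms.

Let $\pi_j$ be the law of $Y_j$. Let $K_j$ and $\tilde K_j$ be the kernels from $Y_j$ to $Y_{j+1}$ and to $Y_{j-1}$. Consecutive runs are at distance at least $n$. After a change on null sets, the following therefore holds for all $y$. In case 1,
\[
\|K_j(y,\cdot)-\pi_{j+1}\|\le\delta,\qquad\|\tilde K_j(y,\cdot)-\pi_{j-1}\|\le\tilde\delta,
\]
where $\|\mu\|=\sup_{|f|\le1}|\int f\,d\mu|$. In case 2, $K_j(y,\cdot)$ dominates a measure of mass $1-\delta$ that does not depend on $y$, and $\tilde K_j(y,\cdot)$ dominates such a measure of mass $1-\tilde\delta$.

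In both cases $\osc K_jg\le\delta\osc g$ and $\osc\tilde K_jg\le\tilde\delta\osc g$. Lemma \ref{osc} gives $\rho(Y_j,Y_{j+1})\le\theta$, and so
\begin{equation}\label{two}
\rho(Y_j,Y_k)\le\theta^{|j-k|}.
\end{equation}

Put $\F_j=\sigma(Y_k,k\le j)$ and $\G_j=\sigma(Y_k,k\ge j)$. Given $\F_{j-1}$, the pair $(Y_j,Y_{j+1})$ has law $\mu(dy)K_j(y,dz)$ for some $\mu$. By Lemma \ref{osc} its conditional maximal correlation is at most $\sqrt\delta$. Integrating, we find that for $w\in L^2(\F_{j-1}\vee\sigma(Y_{j+1}))$,
\begin{equation}\label{fw}
\E[w|\F_{j-1}]=0\quad\Longrightarrow\quad\|\E[w|\F_j]\|_2\le\sqrt\delta\,\|w\|_2.
\end{equation}
In the same way, for $w\in L^2(\sigma(Y_{i-1})\vee\G_{i+1})$,
\begin{equation}\label{bw}
\E[w|\G_{i+1}]=0\quad\Longrightarrow\quad\|\E[w|\G_i]\|_2\le\sqrt{\tilde\delta}\,\|w\|_2.
\end{equation}

\medskip\noindent\emph{Step 2: three consecutive blocks.}
Write $U=Y_{j-1}$ and $V=Y_{j+1}$. Let $f=f(Y_j)$ be centered, and let $w=w(U,V)$ satisfy $\E[w|U]=\E[w|V]=0$. We claim that
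\begin{equation}\label{three}
|\E fw|\le\gamma\theta\|f\|_2\|w\|_2.
\end{equation}

In case 1, take a Borel function $g$ with $|g|\le1$. Choose a version $F(U,V)$ of $\E[g(Y_j)|U,V]$ with $|F|\le1$ everywhere. Put $\Delta_y=K_j(y,\cdot)-\pi_{j+1}$ and $\tilde\Delta_y=\tilde K_j(y,\cdot)-\pi_{j-1}$. Since $U$ and $V$ are independent given $Y_j$,
\[
\E[F(U,V)|Y_j=y]=\text{const}+\int F_1\,d\tilde\Delta_y+\int F_2\,d\Delta_y+\iint F\,d\tilde\Delta_y\,d\Delta_y,
\]
where $F_1(u)=\int F(u,v)\pi_{j+1}(dv)$ and $F_2(v)=\int F(u,v)\pi_{j-1}(du)$.

The law of $V$ given $U$ is within $\delta$ of $\pi_{j+1}$. Hence $F_1(U)$ is within $\delta$ of $\E[F|U]=\E[g(Y_j)|U]$, which in turn is within $\delta$ of $\E g(Y_j)$. Since $\tilde\Delta_y$ has total mass zero, the first integral is at most $2\delta\tilde\delta$ in absolute value, for almost every $y$. The same holds for the second integral, and the third is at most $\delta\tilde\delta$. Lemma \ref{osc} with $t=5\theta^2$ gives $\rho(Y_j,(U,V))\le\sqrt5\,\theta$, which proves (\ref{three}).

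In case 2, realize the triple as follows. Let $Y_j,\xi,\zeta$ be independent, where $\xi$ and $\zeta$ are Bernoulli variables with means $\tilde\delta$ and $\delta$. Given these, draw $U$ and $V$ independently. If $\zeta=0$, draw $V$ from the normalized minorizing measure. If $\zeta=1$, draw it from the normalized remainder of $K_j(Y_j,\cdot)$. Draw $U$ likewise, using $\xi$ and $\tilde K_j$.

Put $f_1=\E[f|U]$ and $f_2=\E[f|V]$. The variable $\zeta$ is independent of $(U,Y_j,\xi)$, and given $\zeta=0$ so is $V$. Thus $\E[(1-\zeta)(f-f_1)w]=0$. Since $\E f_1w=0$, this yields the first of the identities
\[
\E[(1-\zeta)fw]=-\E[\zeta f_1w],\qquad\E[(1-\xi)fw]=-\E[\xi f_2w],
\]
and the second follows by symmetry. Also $\E[(1-\xi)(1-\zeta)fw]=0$, because $Y_j$ is independent of $(U,V)$ given $\xi=\zeta=0$. From $1=\xi\zeta+(1-\xi)+(1-\zeta)-(1-\xi)(1-\zeta)$ we get
\[
\E fw=\E Gw,\qquad G=\xi\zeta f-\zeta f_1-\xi f_2.
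\]
Given $\xi=0$, the variables $U$ and $Y_j$ are independent, so $\E[(1-\xi)ff_1]=0$. It follows that $\E[\xi\zeta ff_1]=\delta\|f_1\|_2^2$. Similarly $\E[\xi\zeta ff_2]=\tilde\delta\|f_2\|_2^2$. Therefore
\[
\E G^2=\theta^2\|f\|_2^2-2\delta\|f_1\|_2^2-2\tilde\delta\|f_2\|_2^2+\E(\zeta f_1+\xi f_2)^2\le\theta^2\|f\|_2^2,
\]
where we used $\E(\zeta f_1+\xi f_2)^2\le2\delta\|f_1\|_2^2+2\tilde\delta\|f_2\|_2^2$. This proves (\ref{three}).

\medskip\noindent\emph{Step 3: decomposition by intervals.}
For $i\le j$ of the same parity, let $L_{ij}$ be the space of centered square integrable functions of $(Y_i,Y_{i+2},\dots,Y_j)$. Put $W_{ii}=L_{ii}$, and for $i<j$ put
\[
W_{ij}=\{w\in L_{ij}:\E[w|\F_{j-2}]=\E[w|\G_{i+2}]=0\}.
\]
By the Markov property, these two conditional expectations are the projections of $w$ on $L_{i,j-2}$ and $L_{i+2,j}$. So $W_{ij}$ is the orthogonal complement of $L_{i,j-2}+L_{i+2,j}$ in $L_{ij}$. By induction on $j-i$, the sum of the $W_{ij}$ with odd indices is dense in the centered functions of the odd terms. The same holds for even indices.

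Call $(i,i)$ a point, and $(i,j)$ with $i<j$ an interval. Call $(i,j)$ and $(k,l)$ neighbors if $|i-k|=|j-l|=1$. Neighbors have opposite parities. Let $(i,j)$ be an interval, let $(k,l)\ne(i,j)$, and take $w\in W_{ij}$ and $w'\in W_{kl}$. By definition, $\E ww'=0$ if $l\le j-2$ or $k\ge i+2$. If $(k,l)$ is a point, this leaves only $k=i+1=j-1$. If it is an interval, we may also exchange the roles of $w$ and $w'$. In both situations, $\E ww'=0$ unless the two pairs are neighbors.

For a point and a neighboring interval we have (\ref{three}). For two neighboring intervals we claim that
\begin{equation}\label{nb}
|\E ww'|\le\theta\|w\|_2\|w'\|_2.
\end{equation}
We may assume $l=j+1$. Put $u=\E[w'|\F_j]$. Then $\E ww'=\E wu$, and $\|u\|_2\le\sqrt\delta\|w'\|_2$ by (\ref{fw}). Moreover, $u$ is a function of $Y_k,Y_{k+2},\dots,Y_{j-1}$ and $Y_j$.

If $k=i+1$, then $u$ is $\G_{i+1}$-measurable. So $\E wu=\E[\E[w|\G_{i+1}]u]$, and (\ref{bw}) applied to $w$, with $i+1$ in place of $i$, gives (\ref{nb}).

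If $k=i-1$, then $u$ is $\sigma(Y_{i-1})\vee\G_{i+1}$-measurable. Since $i+1\le j$, the Markov property shows that conditioning on $\F_j$ and conditioning on $\G_{i+1}$ commute. Hence
\[
\E[u|\G_{i+1}]=\E[\E[w'|\G_{i+1}]|\F_j]=0.
\]
Now $\E wu=\E[w\,\E[u|\G_i]]$, and (\ref{bw}) applied to $u$ gives (\ref{nb}).

\medskip\noindent\emph{Step 4: summation.}
Let $f=\sum f_{ij}$ with odd indices and $g=\sum g_{kl}$ with even indices, each term lying in the corresponding space $W$. Let $\Sigma_0,\Sigma_1,\Sigma_2$ be the sums of the squared norms of all terms of $f$ and $g$ whose indices differ by $0$, by $2$, and by more than $2$, respectively. Within $f$, and within $g$, each interval term is orthogonal to all other terms. Applying (\ref{two}) to the point terms, we get
\begin{equation}\label{low}
\|f\|_2^2+\|g\|_2^2\ge\Big(1-\frac{2\theta^2}{1-\theta^2}\Big)\Sigma_0+\Sigma_1+\Sigma_2.
\end{equation}

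Now expand $2\E fg$. By (\ref{two}), products of two point terms contribute at most $2\theta\Sigma_0/(1-\theta^2)$. A point has at most one neighboring interval. An interval $(i,i+2)$ has one neighboring point and at most three neighboring intervals. A longer interval has at most four neighbors, all of them intervals. We use $2xy\le x^2+y^2$ in (\ref{nb}), and $2\gamma xy\le\gamma^2x^2/(\lambda-3)+(\lambda-3)y^2$ in (\ref{three}). This gives
\[
2|\E fg|\le\theta\Big[\Big(\frac2{1-\theta^2}+\frac{\gamma^2}{\lambda-3}\Big)\Sigma_0+\lambda\Sigma_1+4\Sigma_2\Big].
\]
The inequality
\[
\frac2{1-\theta^2}+\frac{\gamma^2}{\lambda-3}\le\lambda\,\frac{1-3\theta^2}{1-\theta^2}
\]
is equivalent to $\theta^2\le1/25$ in case 1, and to $\theta^2\le1/11$ in case 2. It holds because $\theta<1/\lambda$. With (\ref{low}) we obtain $2|\E fg|\le\lambda\theta(\|f\|_2^2+\|g\|_2^2)$. Normalizing $f$ and $g$ and using density finishes the proof.
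\end{proof}

Since $\phi_n$ and $\tilde\phi_n$ never exceed $1$, part 1 answers Bradley's question.

\begin{corollary}\label{bradley}
A Markov chain that is $\phi$-mixing in at least one direction of time is $\rho^*$-mixing.
\end{corollary}

\subsection{Mixing rates under an additive lower bound}

Under (\ref{add}), take $h(x,y)=\varepsilon_1(x)+\varepsilon_2(y)$. Then $r=\varepsilon_1+b$ and $s=\varepsilon_2+a$ are at most $1$, so $h$ is bounded. We have
\begin{gather*}
\kappa=\sqrt{(1-b-\inf\varepsilon_1)(1-a-\inf\varepsilon_2)},\\
\kappa\le\sqrt{(1-a)(1-b)}\le1-\frac{a+b}2<1.
\end{gather*}

\begin{theorem}\label{main}
A copula satisfying (\ref{add}) generates a geometrically ergodic Markov chain for which
\[
\rho_n\le\kappa^n\quad\text{and}\quad\rho_n^*\le4\kappa^n\qquad(n\ge1).
\]
Whenever $h$ is a minorant, some copula in $\mathcal C(h)$ has $\rho_1=\kappa$ and $\rho_n^*\ge\kappa^n$ for all $n$. The factor $4$ cannot be replaced by a smaller absolute constant.
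\end{theorem}

\begin{proof}
The kernel $P(x,\cdot)$ dominates $\nu(dy)=(\inf\varepsilon_1+\varepsilon_2(y))dy$, which has mass $r_0$. We follow Doeblin's classical argument. With $Q=P-\nu$,
\[
P^n(x,\cdot)=Q^n(x,\cdot)+\sum_{j=0}^{n-1}(1-r_0)^j\,\nu P^{n-1-j}.
\]
So $P^n(x,\cdot)$ dominates a fixed measure of mass $1-\delta$, where $\delta=(1-r_0)^n$. The reversed chain has the same property with $\tilde\delta=(1-s_0)^n$.

Lemma \ref{osc} gives $\rho_n\le\sqrt{\delta\tilde\delta}=\kappa^n$, and Theorem \ref{ineq} gives $\rho_n^*\le4\kappa^n$. Also $\phi_n\le\delta$ and $\tilde\phi_n\le\tilde\delta$. Thus $\beta_n\le(1-\max(r_0,s_0))^n$, and $\max(r_0,s_0)>0$. The two optimality statements follow from Propositions \ref{ext} and \ref{four} below.
\end{proof}

\section{On lower bounds that force mixing}

In this section $h$ is any minorant. Put $p=1-r$, $q=1-s$, $p_0=1-r_0$ and $q_0=1-s_0$. The functions $p$ and $q$ are positive almost everywhere and have the same integral $m$. A copula in $\mathcal C(h)$ is obtained by adding to $h$ a nonnegative measure with marginal densities $p$ and $q$.

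\subsection{An extremal copula}

The next construction places rare, nearly deterministic excursions above $h$. The use of rare excursions to destroy $\rho^*$-mixing is due to Bradley \cite{B01,B15}.

\begin{proposition}\label{ext}
There is an absolutely continuous copula in $\mathcal C(h)$ such that
\[
\rho_1\ge\kappa,\qquad\rho_n^*\ge\kappa^n,\qquad\phi_n\ge p_0^n\qquad(n\ge1).
\]
If $\inf_x(r(x)+s(x))=0$, it can be chosen so that also $\rho_n=1$ for all $n$.
\end{proposition}

\begin{proof}
For $0<\epsilon<\min(p_0,q_0)$, put
\[
U=\{p>p_0-\epsilon\},\quad V=\{q>q_0-\epsilon\},\quad Z=\{p>1-\epsilon,\ q>1-\epsilon\}.
\]
The sets $U$ and $V$ have positive measure, and so does $Z$ if $\inf(r+s)=0$. For each $n\ge1$ and each rational $\epsilon$, consider the following lists of sets:
\begin{enumerate}
\item[(i)] $(U,V)$;
\item[(ii)] $n+1$ copies of $U$;
\item[(iii)] $n+1$ copies of $Z$, used only if $\inf(r+s)=0$;
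\item[(iv)] $n+1$ copies of $V$ followed by $n+1$ copies of $U$.
\end{enumerate}
There are countably many entries in all. Shrink them to pairwise disjoint sets of positive measure, on each of which $p$ and $q$ are bounded away from zero. For disjointness, choose subsets whose measures decrease by a factor of at least $4$, and remove from each one all the later ones.

Given a list $(G_0,\dots,G_L)$ and a small $t>0$, choose successively $E_k\subset G_k$ such that
\[
|E_0|=t,\qquad\int_{E_{k+1}}q=\int_{E_k}p\quad(k<L).
\]
Each $|E_k|$ lies between two positive multiples of $t$, with constants depending only on the list. Define $\tau(x,y)=p(x)q(y)/\int_{E_k}p$ on $E_k\times E_{k+1}$, for all lists and all $k<L$, and $\tau=0$ elsewhere. Take the numbers $t$ so small that $\iint\tau\le m/2$. The functions $p'=p-\int\tau\,dy$ and $q'=q-\int\tau\,dx$ take values in $[0,1]$ and have a common integral $m'\ge m/2$. Hence
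\[
c(x,y)=h(x,y)+\tau(x,y)+p'(x)q'(y)/m'
\]
is a copula density, with $c\ge h$ and $c-\tau\le\|h\|_\infty+2/m$.

From $x\in E_k$ the chain moves to $E_{k+1}$ with probability at least $p(x)$. From $y\in E_{k+1}$ the reversed chain moves to $E_k$ with probability at least $q(y)$. For events $A\in\mathcal A$ and $B\in\mathcal B$ of positive probability,
\[
\rho(\mathcal A,\mathcal B)\ge\sqrt{\PP(A|B)\PP(B|A)}-\sqrt{\PP(A)\PP(B)}.
\]
Take $A=\{X_0\in E_0\}$ and $B=\{X_L\in E_L\}$. Lists (i), (ii) and (iii) give, respectively,
\begin{gather*}
\rho_1\ge\sqrt{(p_0-\epsilon)(q_0-\epsilon)}-O(t),\\
\phi_n\ge(p_0-\epsilon)^n-O(t),\qquad\rho_n\ge(1-\epsilon)^n-O(t).
\end{gather*}

For list (iv) we have $L=2n+1$. Keep the same sets $E_k$, but now take
\[
A=\{X_n\in E_n,\ X_{n+1}\in E_{n+1}\},\qquad B=\{X_0\in E_0,\ X_L\in E_L\}.
\]
The two index sets are at distance $n$. By the Markov property, $\PP(B|A)\ge(p_0-\epsilon)^n(q_0-\epsilon)^n$. As $\PP(A)\ge\int_{E_n}p$, the probability of $A\cap B$ is at least a positive multiple of $t$.

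On $B\setminus A$ there is a $k<L$ with $X_k\notin E_k$ and $X_{k+1}\in E_{k+1}$. The function $\tau$ vanishes on $E_k^c\times E_{k+1}$. Therefore
\[
\PP(B\setminus A)\le t\,(\|h\|_\infty+2/m)\sum_{k<L}|E_{k+1}|=O(t^2).
\]
So $\PP(A|B)=1-O(t)$, and
\[
\rho_n^*\ge((p_0-\epsilon)(q_0-\epsilon))^{n/2}-O(t).
\]

All implied constants depend only on $h$ and on the list concerned. We can thus choose each $t$ so that the corresponding error is at most $\epsilon$. Letting $\epsilon\to0$ proves the proposition.
\end{proof}

\subsection{Necessary and sufficient conditions}

We say that $h$ \emph{forces} a property if every copula in $\mathcal C(h)$ generates a chain with that property.

\begin{theorem}\label{class}
Let $h$ be a minorant.
\begin{enumerate}
\item $h$ forces $\rho$-mixing if and only if it is indecomposable and
\[
\inf_x(r(x)+s(x))>0.
\]
It then forces exponential $\rho$-mixing and geometric ergodicity.
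\item $h$ forces $\rho^*$-mixing if and only if it is indecomposable and $r_0+s_0>0$.
\item $h$ forces $\phi$-mixing if and only if it is indecomposable and $r_0>0$.
\item $h$ forces $\rho_1<1$ if and only if $r_0+s_0>0$ and there are no sets $A,B$ with $0<|A|=|B|<1$ such that $h$ vanishes outside $(A\times B)\cup(A^c\times B^c)$.
\end{enumerate}
\end{theorem}

The proof of sufficiency treats $h$ as a compact perturbation. This is a standard device; compare Atchad\'e and Perron (2007) \cite{AP} for Metropolis--Hastings kernels.

\begin{proof}
\emph{Necessity.} Suppose that $h$ vanishes outside $\bigcup_iA_i\times B_i$, for finite partitions $(A_i)$ and $(B_i)$ with $|A_i|=|B_i|>0$. Then $\int_{A_i}p=\int_{B_i}q$. Adding $p(x)q(y)/\int_{A_i}p$ to $h$ on each $A_i\times B_i$ gives a copula density carried by the same union. If there are at least two cells, it has $\rho_1=1$. If moreover $B_i=A_{\sigma(i)}$, it has $\rho_n=1$ for all $n$, which excludes all three mixing conditions. The conditions on $r$ and $s$ are necessary by Proposition \ref{ext}.

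\medskip\noindent\emph{Sufficiency in 1.} Take a copula in $\mathcal C(h)$ and write $P=H+R$, where $H(x,dy)=h(x,y)dy$. On $L^2(I)$ the operator $H$ is Hilbert--Schmidt, hence compact. The kernel $R$ is nonnegative, with $R(x,I)=p(x)$ and $\int_IR(x,dy)\,dx=q(y)dy$. The Cauchy--Schwarz inequality gives $|Rg|^2\le p\,R(|g|^2)$, so
\[
\|Rg/\sqrt p\,\|_2\le\|\sqrt q\,g\|_2.
\]
In particular $\|R\|\le\kappa$. Put
\[
\omega=\sup_x\sqrt{p(x)q(x)}\le1-\tfrac12\inf(r+s)<1.
\]
Then $\|\sqrt q\,Rg\|_2\le\omega\|\sqrt q\,g\|_2$, and iteration gives $\|R^n\|\le\omega^{n-1}$.

Let $\Pi g=\int_Ig$. Both $P$ and $P-\Pi$ are compact perturbations of $R$. By the analytic Fredholm theorem \cite[Theorem VI.14]{RS}, their spectra in $\{|z|>\omega\}$ consist of isolated eigenvalues. Since $\rho_n=\|(P-\Pi)^n\|$, exponential $\rho$-mixing will follow once we show that $P-\Pi$ has no eigenvalue of modulus $1$.

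Suppose that $z$ is such an eigenvalue. Its eigenfunction $u$ is centered and nonconstant, and $Pu=zu$. Then
\[
\E|u(X_1)-zu(X_0)|^2=\|u\|_2^2-\|Pu\|_2^2=0.
\]
The powers of $u/|u|$, set to $0$ where $u=0$, show that every $z^k$ is an eigenvalue of $P$. There are only finitely many on the unit circle, so $z^d=1$ for some $d\ge1$.

Choose a Borel set $B\subset\mathbb C$ with $0<|\{u\in B\}|<1$. The sets $z^jB$ generate a finite partition of $\mathbb C$, whose cells are permuted by multiplication by $z$. Let $A_i$ be the non-null preimages of these cells under $u$; there are at least two. Because $u(X_1)=zu(X_0)$, the copula is carried by $\bigcup_iA_i\times A_{\sigma(i)}$ for a permutation $\sigma$, and $|A_{\sigma(i)}|=|A_i|$. This makes $h$ decomposable, a contradiction.

For geometric ergodicity, write
\[
P^n=R^n+D_n,\qquad D_n=\sum_{j=0}^{n-1}R^jHP^{n-1-j}.
\]
Lebesgue measure is invariant under $P$, so $D_n(x,dy)\le n\|h\|_\infty\,dy$. For a Borel set $B\subset I$, the function $g=P^n1_B-|B|$ satisfies $|g|\le1$ and $\|g\|_2\le\rho_n$. Applying $P^n$ to $g$, we find
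\begin{equation}\label{tv}
\sup_B\big|P^{2n}(x,B)-|B|\big|\le R^n(x,I)+n\|h\|_\infty\rho_n.
\end{equation}
Integration in $x$ gives $\beta_{2n}\le\omega^{n-1}+n\|h\|_\infty\rho_n$, which decays exponentially.

\medskip\noindent\emph{Sufficiency in 3 and 2.} If $r_0>0$, then part 1 applies and $R^n(x,I)\le(1-r_0)^n$. So (\ref{tv}) gives $\phi_n\to0$. If $s_0>0$, the same argument for the transposed copula gives $\tilde\phi_n\to0$. In either case Corollary \ref{bradley} gives $\rho^*$-mixing.

\medskip\noindent\emph{Sufficiency in 4.} Here $\|R\|\le\kappa<1$. The self-adjoint operator $(P-\Pi)^*(P-\Pi)$ has norm $\rho_1^2$ and is a compact perturbation of $R^*R$. If $\rho_1=1$, the Fredholm alternative shows that $1$ is one of its eigenvalues. There is then a real centered $g\ne0$ with $\|Pg\|_2=\|g\|_2$, so that $g(X_1)=Pg(X_0)$ almost surely. The sets $A=\{Pg>0\}$ and $B=\{g>0\}$ violate the hypothesis.
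\end{proof}

\subsection{Applications}

Let $C_\theta(x,y)=\theta\min(x,y)+(1-\theta)xy$, with $0<\theta<1$. This member of the Fr\'echet family satisfies (\ref{add}) with $h=1-\theta$ and $\kappa=\theta$. Its chain has $\rho_n=\phi_n=\tilde\phi_n=\theta^n$.

\begin{proposition}\label{four}
The chain generated by $C_\theta$ satisfies $\rho_n^*/\theta^n\to4$.
\end{proposition}

\begin{proof}
The upper bound is in Theorem \ref{main}. Put $Y_k=X_{nk}$ and $t=\theta^n$. At each step $Y$ keeps its value with probability $t$, and otherwise takes a new independent uniform value. Thus $1_{\{Y_i=Y_j\}}$ is almost surely the product of the independent Bernoulli variables $1_{\{Y_k=Y_{k+1}\}}$, $i\le k<j$, each of mean $t$. For $i<0<j$, put $e_{ij}=t^{-(j-i)/2}1_{\{Y_i=Y_j\}}$. Then
\[
\operatorname{Cov}(e_{ij},e_{kl})=t^{(|i-k|+|j-l|)/2}-t^{(j-i+l-k)/2}\ge0.
\]

Fix $L$. Let $f$ be the sum of the $e_{ij}$ over even $i,j$ with $-2L\le i<0<j\le2L$. Let $g$ be the sum of the $e_{kl}$ over odd $k,l$ with $-2L-1\le k<0<l\le2L+1$. Each of the $L^2$ terms of $f$ has four neighbors $e_{i\pm1,j\pm1}$ in $g$. So, as $t\to0$,
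\begin{gather*}
\operatorname{Var}f=L^2+O(t),\qquad\operatorname{Var}g=(L+1)^2+O(t),\\
\operatorname{Cov}(f,g)\ge4L^2t-O(t^2).
\end{gather*}
The functions $f$ and $g$ depend on sets of the $X_k$ at distance $n$. Hence $\liminf\rho_n^*/\theta^n\ge4L/(L+1)$ for every $L$.
\end{proof}

Thus part 2 of Theorem \ref{ineq} is sharp. The best constant in part 1 lies between $4$ and $10$; we have not determined it. We close with some examples.

\begin{enumerate}
\item For $h(x,y)=x$, condition (\ref{add}) holds with $r_0=0$ and $s_0=1/2$. Every copula in $\mathcal C(h)$ has $\rho_n^*\le4\cdot2^{-n/2}$. The copula of Proposition \ref{ext} has $\phi_n=1$ for all $n$, so it is neither $\phi$-mixing nor lower $\psi$-mixing.

\item For $h(x,y)=x(1-y)$, we have $r(x)+s(x)=1/2$ and $r_0=s_0=0$. This minorant forces exponential $\rho$-mixing and geometric ergodicity, although it allows $\rho_1=1$ and $\rho_n^*=1$ for all $n$. The similar minorant $xy$ does not force $\rho$-mixing.

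\item Let $h$ be the indicator of the band $|x-y|\le\eta$, with $0<\eta<1/2$. It dominates no nonzero function of the form (\ref{add}). It is indecomposable, since any interval of length $\eta$ would have to lie in a single cell, up to a null set. As $r_0=s_0=\eta$, it forces $\phi$-mixing and $\rho^*$-mixing.

\item A Metropolis--Hastings chain with target density $f>0$, distribution function $F$ and proposal density $k(x,y)$ has
\[
c(F(x),F(y))=\min\{k(x,y)/f(y),\ k(y,x)/f(x)\};
\]
see \cite{L13}. If $k(x,y)\ge\alpha f(y)$ with $\alpha>0$, then $c\ge\alpha$, and Theorem \ref{main} gives $\rho_n^*\le4(1-\alpha)^n$. By Corollary \ref{bradley}, every uniformly ergodic sampler is $\rho^*$-mixing in stationarity.
\end{enumerate}

\end{document}
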